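# NO LOSS FUNCTION CAN REPLACE COMPOSITIONAL TRAINING: AN EXPONENTIAL SEPARATION FOR AUC MAXIMIZATION WITH ARBITRARILY SMALL INNER STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compositional training (Yuan et al., 2022) maximizes AUC end to end by evaluating an AUC loss after one gradient step on the cross-entropy (CE) loss. In experiments it outperforms both losses, their linear combination, and two-stage schedules. Yet for a small inner step its objective is just the AUC loss under a near-identity change of variables, so one might expect a well-designed loss to match it. We prove that this expectation is false. For every inner step size, however small, we construct an imbalanced ranking task in dimension $d$ and a one-filter network on which the compositional algorithm reaches AUC $1-O(1/d)$ in polynomial time. This holds with batch size one, and with or without the Hessian term. On the same task, online mini-batch SGD with momentum stays at AUC $1/2+e^{-\Omega(d)}$ for $e^{\Omega(d)}$ iterations, under **every adaptively chosen sequence of losses, step sizes and classifier heads**. The proof identifies a conservation law that all losses share and that composition breaks.

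## 1 INTRODUCTION

Networks trained from scratch on an AUC loss often learn poor features, so deep AUC maximization (DAM) is commonly preceded by CE training. Yuan et al. (2022) replaced these two stages by the compositional objective

$$\min_{\mathbf w}\ L_{\rm AUC}\big(\mathbf w-\alpha\nabla L_{\rm CE}(\mathbf w)\big). \tag{1}$$

Their central claim, which they call "1+1>2", is that composing the losses achieves more than adding them. The evidence is experimental. Their theorem bounds the gradient norm of (1), and says nothing about the features or the AUC of the result.

There is a reason to be skeptical. If $L_{\rm CE}$ is $L$-smooth and $\alpha L<1$, the inner map is a bijection that distorts distances by a factor within $1\pm\alpha L$. Stationary points and local minima of (1) then correspond one to one to those of the AUC loss, with the same values. Moreover, a fixed linear combination is a weak competitor. One could vary its weight over time, resample the classes, or use a different surrogate. We therefore ask:

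*Can some choice of loss functions do the work of compositional training?*

The answer is no, even as $\alpha L\to0$. Our contributions are as follows.

- We prove an exponential lower bound for SGD that holds for all loss functions at once. The losses and step sizes need no regularity or size condition, and may be chosen adaptively with full knowledge of the task. The task is easy for spectral methods, so the bound cannot come from statistical query arguments.
- We prove that the stochastic primal-dual algorithm of Yuan et al., with one inner step, solves the same task in polynomial time. The guarantee concerns the population AUC of the last iterate. It also covers the Hessian-free variant used in practice.

## 2 RELATED WORK

**Deep AUC Maximization.** The min-max form of the AUC square loss is due to Ying et al. (2016). Liu et al. (2020) and Yuan et al. (2021) developed it for deep networks. Two-stage training under imbalance was studied by Cao et al. (2019) and Kang et al. (2020). Chen et al. (2026) explain the benefit of CE warm-up through local escape times of pairwise SGD. Analyses of (1) and its extensions (Yuan et al., 2022; Zhang et al., 2023; arXiv:2612.50714) concern optimization guarantees, and do not separate composition from other losses.

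**Lower Bounds for SGD.** Periodic targets are a standard source of hardness (Shamir, 2018). Our two classes are a noiseless, anisotropic version of the two hypotheses in continuous LWE (Bruna et al., 2021). The closest lower bound is that of Barzilai & Shamir (2026), who analyze SGD directly and also exploit the growth of the weight norm under gradient noise. They allow several filters, but need bounded steps, a bounded gradient condition number and a small population gradient. Their theorem for periodic targets uses isotropic inputs and the correlation loss. We treat one filter and need none of these conditions. This matters because anisotropic inputs give a non-negligible population gradient, and can make single-index learning easier (Mousavi-Hosseini et al., 2023).

**Lookahead Steps and Conservation Laws.** Objective (1) resembles MAML (Finn et al., 2017). Arnaboldi et al. (2024) show that an extra gradient step on the same example helps in learning single-index models, through an implicit transformation of the label. Our inner and outer batches are independent. Moon et al. (2026) show that sharpness-aware minimization can temporarily favor minor and intermediate coordinates in diagonal networks. This is the closest precedent we know for our selection mechanism. Loss-independent invariants of gradient flow are studied by Du et al. (2018) and Marcotte et al. (2023). Our invariant comes from the input distribution, and we control it under stochastic steps of any size.

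## 3 COMPOSITIONAL TRAINING VERSUS ALL LOSS FUNCTIONS

**Notations.** Norms are Euclidean or spectral. A labeled example is $(X,y)$ with $y=\pm1$, and $p=\Pr(y=1)$. For a score $f(\mathbf w;X)$, let $m_\pm(\mathbf w)$ be its class means and let $L_{\rm CE}(\mathbf w)=\mathbb E\log(1+e^{-yf})$. An argument $\mathcal S$ denotes a mini-batch average. AUC is the population AUC, with ties counted as one half.

**AUC loss.** We use the margin-one min-max loss of Yuan et al. (2022), with $\theta\in\Omega=[0,2]$:

$$\begin{aligned}\phi(\mathbf w,a,b,\theta;X,y)={}&(1-p)(f-a)^2\mathbb I_{y=1}+p(f-b)^2\mathbb I_{y=-1}-p(1-p)\theta^2\\&+2\theta\big(p(1-p)+pf\,\mathbb I_{y=-1}-(1-p)f\,\mathbb I_{y=1}\big).\end{aligned}$$

For our network, the maximizer $\theta^*(\mathbf w)=1-m_++m_-$ of $\mathbb E\phi$ always lies in $\Omega$. The maximum is $p(1-p)\Psi$, where

$$\Psi(\mathbf w,a,b)=L_{\rm AUC}(\mathbf w)+(a-m_+)^2+(b-m_-)^2,\qquad L_{\rm AUC}=\mathrm{Var}_+f+\mathrm{Var}_-f+(1-m_++m_-)^2. \tag{2}$$

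**The task.** The relevant feature is an intermediate principal component of the input.

**Assumption 1.** *$D\in\mathbb R^{d\times d}$ is symmetric with $\|D\|\le1/2$. The unit vector $\mathbf e$ is an eigenvector with a simple eigenvalue $\lambda_*$, at distance at least $\Delta$ from the other eigenvalues. There are eigenvalues $\lambda_-<\lambda_*<\lambda_+$ whose eigenspaces $E_\pm$ have dimension at least $d/4$.*

Let $\Pi_\pm$ project onto $E_\pm$. Write $\lambda_*=\pi_+\lambda_++\pi_-\lambda_-$ with $\pi_++\pi_-=1$, so that $\pi_\pm\ge\Delta$. For $\delta\in(0,1]$, put $\Sigma=I+\delta D$ and $\Sigma'=I+D$.

An input $X=(\mathbf x,\mathbf x',\varphi)$ has a signal patch $\mathbf x\sim N(0,\Sigma)$, a background patch $\mathbf x'\sim N(0,\Sigma')$, and a phase $\varphi\in\mathbb R/2\pi\mathbb Z$. The patches and the label are mutually independent, and $p=d^{-4}$. For a positive example, $\varphi=\sqrt d\,\mathbf e^\top\mathbf x \bmod 2\pi$. For a negative example, $\varphi$ is uniform and independent of the patches.

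The network applies one filter to both patches:

$$f(\mathbf w;X)=\kappa\big[\cos(\mathbf w^\top\mathbf x)\cos(\gamma\mathbf w^\top\mathbf x-\varphi)+1-\cos(\mathbf w^\top\mathbf x')\big],\qquad \kappa=\tfrac18,\quad \gamma=d^{3/2}. \tag{3}$$

It ranks almost perfectly at $\mathbf w=\mathbf e/d$. Its population CE loss is $\frac12$-smooth for large $d$ (Lemma 4), so $\alpha L\le\alpha/2$.

### 3.1 A CONSERVATION LAW AND HOW COMPOSITION BREAKS IT

This subsection gives intuition, and the appendices give the proofs. Near the origin,

$$\nabla L_{\rm AUC}(\mathbf w)\approx-2\kappa^2\Sigma\mathbf w,\qquad\nabla L_{\rm CE}(\mathbf w)\approx H(D)\mathbf w,$$

where $H$ is a positive, increasing affine function. The AUC loss expands the filter, because this reduces the within-class variance of the first term of (3). The CE loss contracts it, because the background term raises the scores of the majority class. The AUC loss is shift invariant and ignores the background to leading order.

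**VS. linear combination approach.** Under any linear combination, the coordinate with eigenvalue $\lambda$ grows at a rate that is affine in $\lambda$. Hence $\mathbf e$ cannot outgrow both $E_+$ and $E_-$.

**VS. every other loss.** Gaussian conditioning gives $\mathbb E[\mathbf x\mid\mathbf w^\top\mathbf x]\propto\Sigma\mathbf w$, and likewise for $\mathbf x'$. Until $\mathbf w$ aligns with $\mathbf e$, the mean gradient of any loss is therefore essentially $g(D)\mathbf w$ for an affine function $g$. Every such direction preserves

$$Y(\mathbf w)=\frac{|\mathbf e^\top\mathbf w|}{\|\Pi_+\mathbf w\|^{\pi_+}\|\Pi_-\mathbf w\|^{\pi_-}},$$

because

$$\nabla\log Y(\mathbf w)^\top g(D)\mathbf w=g(\lambda_*)-\pi_+g(\lambda_+)-\pi_-g(\lambda_-)=0. \tag{4}$$

Finite steps could increase $Y$ through second-order terms. We show that the noise they inject into $E_\pm$ outweighs this gain.

**Composition.** Let $\iota=2$ for the exact gradient of (1), and $\iota=1$ when the Hessian is dropped. The growth rate is now a product,

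$$A(\lambda)=2\kappa^2(1+\delta\lambda)\big(1-\alpha H(\lambda)\big)^\iota. \tag{5}$$

It is strictly log-concave and can peak at $\lambda_*$. From a small initialization, the filter then grows along $\mathbf e$ until the label signal captures it.

### 3.2 STOCHASTIC ALGORITHMS AND THE SEPARATION

Write $\bar{\mathbf w}=(\mathbf w,a,b)$ and $h(\bar{\mathbf w})=(\mathbf w-\alpha\nabla L_{\rm CE}(\mathbf w),a,b)$. Algorithm 1 is the non-adaptive PDSCA method, run on fresh samples. It returns the adapted weights, at which the outer loss is evaluated.

---

**Algorithm 1** PDSCA (Yuan et al., 2022)

1. Set $\bar{\mathbf u}_0=\bar{\mathbf w}_0=(\mathbf w_0,0,0)$, $\mathbf z_0=0$, $\theta_0=0$. For $t=0,\dots,T-1$, perform steps 2–6.
2. Draw independent mini-batches $\mathcal S_1,\mathcal S_2$.
3. $\bar{\mathbf u}_{t+1}=(1-\beta_0)\bar{\mathbf u}_t+\beta_0h(\bar{\mathbf w}_t;\mathcal S_1)$.
4. $\mathcal O_t=\nabla h(\bar{\mathbf w}_t;\mathcal S_1)^{\iota-1}\nabla_{\bar{\mathbf u}}\phi(\bar{\mathbf u}_{t+1},\theta_t;\mathcal S_2)$.
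5. $\mathbf z_{t+1}=(1-\beta_1)\mathbf z_t+\beta_1\mathcal O_t$ and $\bar{\mathbf w}_{t+1}=\bar{\mathbf w}_t-\eta_1\mathbf z_{t+1}$.
6. $\theta_{t+1}=\Pi_\Omega[\theta_t+\eta_2\partial_\theta\phi(\bar{\mathbf u}_{t+1},\theta_t;\mathcal S_1\cup\mathcal S_2)]$.
7. Return the filter part $\mathbf u_T$ of $\bar{\mathbf u}_T$.

---

We compare it with the following class.

**Definition 1.** *A **loss-based method** with batch size $B$ and momentum $\beta\in[0,1)$ starts from $\mathbf w_0$ and $\mathbf v_0=0$. At iteration $t$ it chooses $B$ labels and draws fresh examples from those classes. It observes their phases and the responses $\mathbf w_t^\top\mathbf x_i,\mathbf w_t^\top\mathbf x_i'$. From these, the entire past and private randomness, it chooses arbitrary reals $c_i,c_i'$ and sets*

$$\mathbf v_{t+1}=\beta\mathbf v_t+(1-\beta)\sum_{i=1}^B(c_i\mathbf x_i+c'_i\mathbf x'_i),\qquad\mathbf w_{t+1}=\mathbf w_t+\mathbf v_{t+1}.$$

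*It may then multiply the pair $(\mathbf w_{t+1},\mathbf v_{t+1})$ by any nonzero scalar.*

By the chain rule, the filter gradient of any function of a batch's responses, phases and labels is such a sum. The class thus contains SGD on CE, AUC, focal, pairwise and listwise losses, all their mixtures and schedules, deferred re-weighting, decoupling and resampling. The head in (3) may be replaced by a deep network trained in any way. For $\beta=0$, the rescaling covers weight decay and normalization.

**Theorem 1.** *(Informal) Fix $\alpha\in(0,1]$, $\iota\in\{1,2\}$, $\beta\in[0,1)$ and $\Delta>0$. There is $c>0$ such that, for large $d$ and every $(D,\mathbf e)$ satisfying Assumption 1, some $\delta\in(0,\alpha)$ has the following properties. Draw $\mathbf w_0$ uniformly from a sphere of suitable inverse-polynomial radius.*

1. *Run Algorithm 1 from $\mathbf w_0$ and from $-\mathbf w_0$, with batch size one, for $d^{O(1/(\alpha\Delta)^2)}$ iterations. With probability $1-O(d^{-1/4})$, one run returns a model with AUC $1-O(1/d)$.*
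2. *Run any loss-based method with $B\le cd$ for $e^{cd}$ iterations. With probability $1-e^{-cd}$, no head on top of any of its iterates has AUC above $1/2+3e^{-d/8}$.*

**Remark:** The formal statements are Theorems 2 and 3, with Lemma 5 supplying $\delta$. Part 1 allows $\beta_1=1$, so it needs no outer momentum. It holds on an open set of pairs $(\alpha,\delta)$, and every $\delta\le1/40$ has an interval of successful $\alpha$. Part 2 holds for every $\delta$ and every initialization radius. By a union bound, it survives exponentially many restarts and hyperparameter trials.

**Scope.** The task and network are constructed, and the polynomial in Part 1 has large degree. The lower bound concerns one filter, fresh samples, a fixed momentum parameter and batches of size at most $cd$. It does not cover preconditioned optimizers such as Adam. Some restriction on the architecture is to be expected, since SGD on specially designed networks can emulate general learning algorithms (Abbe & Sandon, 2020). We do not claim that this mechanism explains any particular benchmark result.

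## 4 CONCLUSIONS

We have shown that one small CE step inside an AUC loss can reduce training time from exponential to polynomial, on a task where no sequence of losses can. This proves a strong form of the "1+1>2" effect. It occurs even though the compositional objective and the AUC loss have equivalent landscapes, so it is invisible to stationarity guarantees. A separation from standard losses for wide, fully connected networks remains open.

## A PROOF OF THE LOWER BOUND

**Theorem 2.** *Fix $\beta\in[0,1)$, $\Delta>0$ and $\varepsilon_0\in(0,1/2]$. There is $c>0$ such that the following holds for all large $d$, under Assumption 1 and for any $\delta\in(0,1]$. Start a loss-based method with $B\le cd$ from a nonzero $\mathbf w_0$ with uniformly random direction. With probability at least $1-e^{-cd}$, for all $t\le e^{cd}$,*

$$|\mathbf e^\top\mathbf w_t|\le\varepsilon_0\|\mathbf w_t\|,$$

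*and every measurable function of $(\mathbf w_t^\top\mathbf x,\mathbf w_t^\top\mathbf x',\varphi)$ has AUC at most $1/2+\zeta$, where $\zeta=3e^{-d/8}$.*

Dividing the iterates by the product of the past rescaling factors gives another loss-based method. So we may assume that there is no rescaling.

List the patches of iteration $t$ as $\mathbf x_1,\dots,\mathbf x_{2B}$, with covariances $\Sigma_i=I+\delta_iD$, and write $\mathbf s_t=\sum_ic_i\mathbf x_i$. We use the standard auxiliary iterate for momentum (Ghadimi et al., 2015):

$$\tilde{\mathbf w}_t=\mathbf w_t+\tfrac{\beta}{1-\beta}\mathbf v_t,\qquad\tilde{\mathbf w}_{t+1}=\tilde{\mathbf w}_t+\mathbf s_t.$$

We drop the index $t$ when it is clear, and put a prime on state variables at time $t+1$. Define

$$\sigma^2=\sum_ic_i^2,\quad n=\frac{\sigma\sqrt d}{4},\quad R_\pm=\|\Pi_\pm\tilde{\mathbf w}\|,\quad R=\min_\pm R_\pm,\quad\rho=\frac nR,\quad\ell=\frac{\|\mathbf v\|}R,\quad Y=Y(\tilde{\mathbf w}).$$

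Let $\mathcal F_t$ be the past. Let $\mathcal G_t$ add the current labels, phases, responses and coefficients. Throughout, $\varepsilon>0$ is a small constant that is fixed after $C_0$, $C_1$, $\nu$ and $y_0$ below. The constant $c$ depends on it.

The proof uses three lemmas. The first describes one step.

**Lemma 1.** *Suppose $|\mathbf e^\top\mathbf w|\le\|\mathbf w\|/2$.*

*(i) Given the responses of a positive example, its phase has density in $[1-\zeta,1+\zeta]$ relative to the uniform law.*

*(ii) We have $\mathbf s=g(D)\mathbf w+\sigma\boldsymbol\xi$, where $g$ is affine and $\mathcal G_t$-measurable, and for all $\mathbf k$,*

$$\mathbb E[e^{\mathbf k^\top\boldsymbol\xi}\mid\mathcal G_t]\le(1+3\zeta)^Be^{3\|\mathbf k\|^2/4}. \tag{6}$$

*(iii) Given $\mathcal F_t$, the following event $\mathcal E_t$ has probability at least $1-e^{-cd}$, with $C_0$ an absolute constant:*

$$\|g(D)\|\,\|\mathbf w\|\le\varepsilon n,\qquad\|\Pi_\pm\mathbf s\|\ge n,\qquad\|\mathbf s\|\le C_0n,$$
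$$|\mathbf k^\top\mathbf s|\le\varepsilon n\|\mathbf k\|\quad\text{for }\mathbf k\in\{\mathbf e,\mathbf w,\mathbf v,\Pi_+\tilde{\mathbf w},\Pi_-\tilde{\mathbf w}\}.$$

*Proof.* (i) Given $\mathbf w^\top\mathbf x$, the variable $\sqrt d\,\mathbf e^\top\mathbf x$ is Gaussian with variance

$$d\min_r(\mathbf e-r\mathbf w)^\top\Sigma(\mathbf e-r\mathbf w)\ge d/4.$$

Whatever its mean, the Fourier series of its density modulo $2\pi$ differs from $1$ by at most $2\sum_{j\ge1}e^{-j^2d/8}\le\zeta$.

(ii) Let $r_i=\mathbf w^\top\mathbf x_i$ and $q_i=\mathbf w^\top\Sigma_i\mathbf w$. Then $\mathbf x_i=(r_i/q_i)\Sigma_i\mathbf w+\mathbf x_i^\perp$. The residual $\mathbf x_i^\perp$ is centered Gaussian, independent of $r_i$, with covariance at most $\frac32I$. Set

$$g(\lambda)=\sum_i\frac{c_ir_i(1+\delta_i\lambda)}{q_i},\qquad\boldsymbol\xi=\frac1\sigma\sum_ic_i\mathbf x_i^\perp,$$

with $\boldsymbol\xi=0$ if $\sigma=0$. The residuals remain independent given $\mathcal G_t$. Conditioning on the phases affects only the signal patches of positive examples.

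For such a patch, Bayes' rule shows that this conditioning multiplies the moment generating function by a ratio of two phase densities. The numerator is the density under an exponential tilt of the residual, and the denominator is the density without the tilt. Tilting a Gaussian changes only its mean. By (i), the ratio is at most $(1+\zeta)/(1-\zeta)\le1+3\zeta$. This proves (6).

(iii) The variable $Z=\sum_ir_i^2/q_i$ is $\chi^2_{2B}$, and $q_i\ge\|\mathbf w\|^2/2$. Cauchy–Schwarz gives $\|g(D)\|\,\|\mathbf w\|\le\frac32\sigma\sqrt{2Z}$. For $B\le cd$ with $c$ small, this is at most $\varepsilon n/2$ outside an exponentially unlikely event.

Since $(1+3\zeta)^B\le2$, (6) and Chernoff's bound give $\sigma|\mathbf k^\top\boldsymbol\xi|\le\varepsilon n\|\mathbf k\|/2$ for the five listed vectors. A $\frac12$-net of the sphere similarly gives $\|\boldsymbol\xi\|=O(\sqrt d)$. Both have exponentially small failure probability.

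Finally, $\Sigma_i$ is scalar on $E_\pm$. So the projection of $\mathbf x_i$ onto $E_\pm\cap\mathbf w^\perp$ is independent of $(r_i,\mathbf e^\top\mathbf x_i)$. Given $\mathcal G_t$, the projection of $\mathbf s$ onto this subspace is isotropic Gaussian, with variance at least $\sigma^2/2$, in dimension at least $d/4-1$. Its squared norm is at least $\sigma^2d/16=n^2$ outside an exponentially unlikely event. $\square$

The second lemma controls the momentum. Put $\bar\beta=(1+\beta)/2$.

**Lemma 2.** *There is $C_1\ge1$, depending only on $\beta$, such that the following holds for small $\varepsilon$. If $\mathcal E_0,\dots,\mathcal E_{t-1}$ hold, then at time $t$*

$$\ell\le C_1,\qquad\|\tilde{\mathbf w}\|\le C_1\|\mathbf w\|,\qquad|\mathbf e^\top\mathbf w|\le C_1(Y+\varepsilon)\|\mathbf w\|. \tag{7}$$

*If $\mathcal E_t$ also holds, then*

$$R_\pm'^2\ge R_\pm^2+2(\Pi_\pm\tilde{\mathbf w})^\top\mathbf s+n^2\ge(1-\varepsilon)(R_\pm^2+n^2), \tag{8}$$
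$$\ell'^2\le\bar\beta\ell^2+C_1\min(\rho,1)^2. \tag{9}$$

*Proof.* For (8), expand the square and use $2nR_\pm\le R_\pm^2+n^2$. It follows that

$$\ell'\le\frac{\beta\ell+C_0\rho}{\sqrt{(1-\varepsilon)(1+\rho^2)}}\le\bar\beta\ell+2C_0\min(\rho,1).$$

Since $\ell_0=0$, this bounds $\ell$. Convexity of the square gives (9).

Next we show by induction that $\mathbf w^\top\mathbf v\ge-\varepsilon\|\mathbf w\|^2$. This is true at time $0$. Put $\bar n=(1-\beta)n$. On the good event,

$$\|\mathbf v'\|^2\ge\beta^2\|\mathbf v\|^2-2\varepsilon\beta\|\mathbf v\|\bar n+\bar n^2\ge\bar n^2/2,$$
$$\mathbf w^\top\mathbf v'\ge-\beta\varepsilon\|\mathbf w\|^2-\varepsilon\bar n\|\mathbf w\|\ge-(\beta+2\varepsilon)\varepsilon\|\mathbf w\|^2-\bar n^2/8.$$

For $4\varepsilon\le1-\beta$, these imply

$$\|\mathbf w'\|^2\ge(1-2\varepsilon)\|\mathbf w\|^2+\bar n^2/4,\qquad\mathbf w'^\top\mathbf v'\ge-(1-2\varepsilon)\varepsilon\|\mathbf w\|^2\ge-\varepsilon\|\mathbf w'\|^2.$$

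This completes the induction. It also gives $\bar n_j\le2(1-2\varepsilon)^{-(t-1-j)/2}\|\mathbf w_t\|$ for $j<t$. Therefore

$$N_t:=\sum_{j<t}\beta^{t-1-j}\bar n_j\le\frac{2\|\mathbf w_t\|}{1-\bar\beta}.$$

Unrolling the momentum gives $\|\mathbf v_t\|\le C_0N_t$ and $|\mathbf e^\top\mathbf v_t|\le\varepsilon N_t$. Together with $|\mathbf e^\top\tilde{\mathbf w}|\le Y\|\tilde{\mathbf w}\|$, this proves (7). $\square$

The third lemma shows that a high power of a corrected invariant is nearly a supermartingale. Set

$$\nu=\frac{\Delta}{100C_1^2},\qquad y_0=\frac{\varepsilon_0}{9C_1},\qquad m=\frac{\Delta y_0^2d}{192},\qquad W=Ye^{\nu\ell^2}.$$

**Lemma 3.** *Suppose $\mathcal E_0,\dots,\mathcal E_{t-1}$ hold and $W\le8y_0$. Then $|\mathbf e^\top\mathbf w|\le\varepsilon_0\|\mathbf w\|$, and*

$$\mathbb E[(W')^m\,\mathbb I_{\mathcal E_t}\mid\mathcal F_t]\le(1+3\zeta)^BW^m+(4y_0)^m.$$

*Proof.* The first claim follows from (7) once $\varepsilon\le y_0$. Thus Lemma 1 applies. On $\mathcal E_t$, (8) bounds the denominator of $Y'$ from below by

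$$\sqrt{1-\varepsilon}\,\max\{n,\ R_+^{\pi_+}R_-^{\pi_-}(1+\rho^2)^{\Delta/2}\}.$$

The numerator increases by at most $\varepsilon n$, so

$$Y'\le\frac{Y(1+\rho^2)^{-\Delta/2}+\varepsilon}{\sqrt{1-\varepsilon}}. \tag{10}$$

We distinguish three $\mathcal G_t$-measurable cases, working on $\mathcal E_t$.

*Case 1: $Y\le y_0$.* Then $Y'\le2y_0$. Since $\nu\ell'^2\le1/100$, we get $W'\le4y_0$.

*Case 2: $Y>y_0$ and $\rho\ge1/4$.* By (9) and (10), for small $\varepsilon$,

$$\frac{W'}W\le e^{\Delta/100}\,\frac{(17/16)^{-\Delta/2}+\varepsilon/y_0}{\sqrt{1-\varepsilon}}\le1.$$

*Case 3: $Y>y_0$ and $\rho<1/4$.* Let $\rho_\pm=n/R_\pm$. By (8), $R_\pm'^2/R_\pm^2\ge1+x_\pm$, where

$$x_\pm=\frac{2(\Pi_\pm\tilde{\mathbf w})^\top\mathbf s}{R_\pm^2}+\rho_\pm^2,\qquad|x_\pm|\le\frac{\rho_\pm}2.$$

Also $|\mathbf e^\top\mathbf s|/|\mathbf e^\top\tilde{\mathbf w}|\le\varepsilon\rho/y_0<1$. Apply $\log(1+x)\ge x-x^2$ to the denominator of $Y'/Y$, and $\log(1+x)\le x$ to its numerator. This gives

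$$\log\frac{Y'}Y\le\mathbf k^\top\mathbf s-\frac38\Delta\rho^2,\qquad\mathbf k=\frac{\mathbf e}{\mathbf e^\top\tilde{\mathbf w}}-\sum_\pm\pi_\pm\frac{\Pi_\pm\tilde{\mathbf w}}{R_\pm^2},\qquad\|\mathbf k\|\le\frac2{y_0R}.$$

The conservation law (4) says that $\mathbf k^\top g(D)\tilde{\mathbf w}=0$. Using $\|\mathbf w\|\ge R/C_1$, we obtain for small $\varepsilon$

$$|\mathbf k^\top g(D)\mathbf w|=\frac\beta{1-\beta}|\mathbf k^\top g(D)\mathbf v|\le\frac{2C_1\varepsilon\rho\ell}{(1-\beta)y_0}\le\frac{\Delta\rho^2}{100}+\nu(1-\bar\beta)\ell^2.$$

Combining this with (9) yields

$$\log(W'/W)\le\sigma\mathbf k^\top\boldsymbol\xi-\Delta\rho^2/4.$$

Since $\sigma\|\mathbf k\|\le8\rho/(y_0\sqrt d)$, (6) gives

$$\mathbb E[(W'/W)^m\mathbb I_{\mathcal E_t}\mid\mathcal G_t]\le(1+3\zeta)^B\exp\Big(\frac{48m^2\rho^2}{y_0^2d}-\frac{m\Delta\rho^2}4\Big)=(1+3\zeta)^B.\qquad\square$$

*Proof of Theorem 2.* By concentration on the sphere, $W_0\le4y_0$ outside an exponentially unlikely event. Let $\mathcal A_t$ be the event that $W_0\le4y_0$ and that, for all $j<t$, both $\mathcal E_j$ and $W_j\le8y_0$ hold.

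For $t\le e^{d/16}$ we have $(1+3\zeta)^{Bt}\le2$. Lemma 3 then gives $\mathbb E[W_t^m\mathbb I_{\mathcal A_t}]\le2(t+1)(4y_0)^m$. By Markov's inequality and Lemma 1(iii),

$$\Pr(\mathcal A_t\setminus\mathcal A_{t+1})\le2(t+1)2^{-m}+e^{-cd}.$$

Since $m$ is proportional to $d$, the sum over $t\le e^{c'd}$ is exponentially small for some $c'>0$. Lemma 3 now gives the bound on $|\mathbf e^\top\mathbf w_t|$, after decreasing $c$.

By Lemma 1(i), the two class-conditional laws of $(\mathbf w_t^\top\mathbf x,\mathbf w_t^\top\mathbf x',\varphi)$ are within total variation distance $\zeta$. Equal laws give AUC $1/2$, so the AUC bound follows. $\square$

## B PROOF OF THE UPPER BOUND

Let $U$ be uniform on $[0,2\pi]$, and put $\omega_0=\mathbb E[\cos U/(1+e^{-\kappa\cos U})]\in[0,1/64]$. The function $H$ in (5) is

$$H(\lambda)=\tfrac\kappa2(1+\lambda)-\kappa\omega_0(1+\delta\lambda).$$

On $[-\frac12,\frac12]$ it satisfies $0<H\le\frac3{32}$ and $\frac1{17}\le H'\le\frac1{16}$. Write $\mathbf A=A(D)$ and $a_*=A(\lambda_*)$. The eigenvalues of $\mathbf A$ lie between two positive absolute constants.

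**Assumption 2.** *For some $\Gamma\in(0,1)$, every eigenvalue $\lambda\ne\lambda_*$ of $D$ satisfies $A(\lambda)\le(1-\Gamma)a_*$.*

**Theorem 3.** *Let $\alpha,\delta\in(0,1]$ and $\iota\in\{1,2\}$, and suppose Assumptions 1 and 2 hold. For a sufficiently large absolute constant $k_0$, set $\mu=d^{-k_0/\Gamma}$ and*

$$\beta_0=\eta_2=\mu,\quad\beta_1\in[\mu,1],\quad\eta_1=\mu^2,\quad T=\lceil d^5/\mu^2\rceil,\quad\sigma_0=d^{-2-8/\Gamma}.$$

*Suppose $\|\mathbf w_0\|=\sigma_0$ and $\mathbf e^\top\mathbf w_0\ge d^{-3/4}\sigma_0$. For $d\ge d_0(\Gamma)$ and any batch sizes, with probability at least $1-1/d$ the output of Algorithm 1 has AUC at least $1-C(\Gamma)/d$.*

In this appendix, $c$, $C$ and $O(\cdot)$ may depend on $\Gamma$, and $d$ is large. We first compute the two losses. We then analyze a perturbed flow and show that the algorithm follows it.

**Lemma 4.** *For all $\mathbf w$, $\|\nabla^2L_{\rm CE}(\mathbf w)\|\le1/2$ and $\nabla^2L_{\rm CE}(\mathbf w)=H(D)+O(\|\mathbf w\|+1/d)$. Moreover, $\|\nabla L_{\rm CE}(0)\|\le e^{-d/5}$.*

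*Proof.* Write $L_{\rm CE}=(1-p)L_-+pL_+$ in terms of the class-conditional losses. For negative examples, $\gamma\mathbf w^\top\mathbf x-\varphi$ is uniform and independent of the patches. Hence

$$L_-(\mathbf w)=\mathbb E\log\big(1+e^{\kappa[\cos(\mathbf w^\top\mathbf x)\cos U+1-\cos(\mathbf w^\top\mathbf x')]}\big).$$

This function is even, and its Hessian at $0$ is $H(D)$. Its second derivatives along unit vectors are at most $\frac32\kappa^2+3\kappa<0.4$ in absolute value, and its third derivatives are $O(1)$. Also $p\|\nabla^2L_+\|=O(p\gamma^2)=O(1/d)$. This proves the claims about the Hessian.

Finally, $\nabla L_+(0)=\gamma\,\mathbb E[\psi(\sqrt d\,\mathbf e^\top\mathbf x)\mathbf x]$ for a smooth $2\pi$-periodic $\psi$ with $|\psi|\le1$. Expand $\psi$ in a Fourier series and use $\|\mathbb E[e^{\mathrm ij\sqrt d\,\mathbf e^\top\mathbf x}\mathbf x]\|\le2|j|\sqrt d\,e^{-j^2d/4}$. $\square$

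**Lemma 5.** *For every $\alpha\in(0,1]$ there is $\delta\in(0,\alpha)$ such that Assumption 2 holds strictly with $\Gamma=\alpha^2\Delta^2/1200$. For every $\delta\in(0,1/40]$ there is likewise such an $\alpha\in(0,1)$.*

*Proof.* We have

$$(\log A)'(\lambda_*)=\frac\delta{1+\delta\lambda_*}-\frac{\iota\alpha H'}{1-\alpha H(\lambda_*)}.$$

For fixed $\alpha$, this is negative at $\delta=0$ and positive at $\delta=\alpha$. For fixed $\delta\le1/40$, it is positive at $\alpha=0$ and negative at $\alpha=1$. In either case, choose a zero. Since $(\log A)''\le-\alpha^2/289$, all other eigenvalues satisfy $A(\lambda)\le a_*e^{-\alpha^2\Delta^2/578}<(1-\Gamma)a_*$. $\square$

For a filter $\mathbf u$, let $\mathbf V=\gamma\mathbf u-\sqrt d\,\mathbf e$ be its rescaled displacement from $\mathbf e/d$. Let $K(\mathbf k)=e^{-\mathbf k^\top\Sigma\mathbf k/2}$, and define $K_0$ in the same way with $\Sigma'$.

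**Lemma 6.** *Let $\|\mathbf u\|\le2/d$ and $|a|,|b|\le1/4$. Then $|m_\pm(\mathbf u)|\le1/5$ and*

$$-\nabla_{\mathbf u}\Psi=2\kappa^2\Sigma\mathbf u+O\big((d^{-2}+|a|+|b|)\|\mathbf u\|\big)+\mathbf F,$$

*where $\mathbf F$ has the following properties.*

*(i) If $\|\mathbf V\|\ge\log d$, then $\|\mathbf F\|\le e^{-(\log d)^2/5}$ and $m_\pm=O(d^{-2})$.*

*(ii) If $\|\mathbf V\|\le2\log d$, then for a scalar $\chi\in[1/16,1/2]$,*

$$\mathbf F=-\gamma K(\mathbf V)\big[\chi\Sigma\mathbf V+O((1+\|\mathbf V\|)^2/d)\big].$$

*Proof.* For positive examples, $\gamma\mathbf u^\top\mathbf x-\varphi=\mathbf V^\top\mathbf x$ modulo $2\pi$. Define

$$M=\tfrac12\sum_\pm K(\mathbf V\pm\mathbf u),\qquad N=\tfrac12K(2\mathbf V)+\tfrac14\sum_\pm K(2\mathbf V\pm2\mathbf u).$$

Product-to-sum identities and $\mathbb E\cos(\mathbf k^\top\mathbf x)=K(\mathbf k)$ give, for every $\mathbf u$,

$$m_-=\kappa(1-K_0(\mathbf u)),\qquad m_+=m_-+\kappa M,$$
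$$L_{\rm AUC}=1-2\kappa M+\tfrac{\kappa^2}2\big[1+K(2\mathbf u)+N+2(1-K_0(\mathbf u)^2)^2\big].$$

Differentiate (2). The term $K(2\mathbf u)$ contributes $2\kappa^2\Sigma\mathbf u+O(\|\mathbf u\|^3)$ to the negative gradient. The squared background term contributes $O(\|\mathbf u\|^3)$. Since $m_-=O(\|\mathbf u\|^2)$ and $\nabla m_-=O(\|\mathbf u\|)$, the expansion holds with

$$\mathbf F=2\kappa(1+a-m_+)\nabla M-\tfrac{\kappa^2}2\nabla N-2\kappa M\nabla m_-.$$

In case (i), each exponential in $M$ and $N$ is at most $e^{-(\log d-1)^2/4}$, and differentiation adds only polynomial factors.

In case (ii), $K(\mathbf V\pm\mathbf u)=K(\mathbf V)(1+O((1+\|\mathbf V\|)/d))$. With $r=(1+\|\mathbf V\|)^2/d$, it follows that

$$\nabla M=-\gamma K(\mathbf V)[\Sigma\mathbf V+O(r)],\qquad\nabla N=-\gamma K(\mathbf V)^4[4\Sigma\mathbf V+O(r)].$$

The last term of $\mathbf F$ is $O(K(\mathbf V)/d)$. Thus (ii) holds with $\chi=2\kappa(1+a-m_+-\kappa K(\mathbf V)^3)$. $\square$

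Let $G(\bar{\mathbf w})=\nabla h(\bar{\mathbf w})^{\iota-1}\nabla\Psi(h(\bar{\mathbf w}))$.

**Lemma 7.** *Let $\bar{\mathbf w}(\tau)$ be a Lipschitz path starting at $(\mathbf w_0,0,0)$. Suppose $\|\dot{\bar{\mathbf w}}+G(\bar{\mathbf w})\|\le\sigma_0/d^2$ at almost every time at which $|a|,|b|\le1$. Then $|a|,|b|\le1/4$ throughout. Moreover, $\mathbf u=\mathbf w-\alpha\nabla L_{\rm CE}(\mathbf w)$ satisfies $\|\mathbf V\|\le C/d$ at all times $\tau\ge C\log d$.*

*Proof.* Lemma 4 gives $\|\mathbf w\|\le2\|\mathbf u\|+2e^{-d/5}$. As long as $\|\mathbf u\|\le2/d$, it follows that

$$\dot{\mathbf u}=-\big[(I-\alpha H(D))^\iota+O(1/d)\big]\nabla_{\mathbf u}\Psi+O(\sigma_0/d^2). \tag{11}$$

Also $|\dot a+2(a-m_+)|\le\sigma_0/d^2$. So $|a|$ exceeds the running maximum of $|m_+|$ by at most $\sigma_0/d^2$. The same holds for $b$ and $m_-$. In particular $|a|,|b|<1/4$. Each of the three phases below keeps $\|\mathbf u\|<2/d$.

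*Phase 1: selection.* This phase lasts until $\|\mathbf V\|=\log d$. Write $\mathbf u=u_1\mathbf e+\mathbf u_\perp$ with $\mathbf u_\perp\perp\mathbf e$, and let $Q=\|\mathbf u_\perp\|/u_1$. By Lemma 4, $\mathbf u(0)=(I-\alpha H(D))\mathbf w_0+O(\sigma_0/d)$. Hence $u_1(0)>\sigma_0/d$ and $Q(0)\le2d^{3/4}$.

In this phase $a,b=O(d^{-2})$. While $u_1\ge\sigma_0/d$ and $Q\le3d^{3/4}$, (11) and Lemma 6(i) give $\dot{\mathbf u}=\mathbf A\mathbf u+O(\|\mathbf u\|/d)$. By Assumption 2,

$$\frac{\dot u_1}{u_1}=a_*+O(d^{-1/4}),\qquad\dot Q\le-\Gamma a_*Q+O\Big(\frac{(1+Q)^2}d\Big)\le-\frac{\Gamma a_*}2Q+\frac Cd.$$

Both conditions therefore persist, and $Q=O(1/d)$ from time $\tau_1=4\log d/(\Gamma a_*)$ on. Up to $\tau_1$ we have $\|\mathbf u\|\le2\sigma_0e^{2a_*\tau_1}=2d^{-2}$, so the phase has not yet ended.

Afterwards $u_1$ keeps growing exponentially. If it reached $1/d$, we would have $\|\mathbf V\|=O(d^{-1/2})$. The phase must therefore end earlier, at a time $\tau_2=O(\log d)$. At that time

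$$\mathbf V=-v\mathbf e+\mathbf V_\perp,\qquad\log d-1\le v\le\log d,\qquad\|\mathbf V_\perp\|=O(d^{-1/2}).$$

*Phase 2: capture.* For $\|\mathbf V\|\le2\log d$, put $\omega=\gamma^2K(\mathbf V)\chi/(2\kappa^2)>0$. Multiplying (11) by $\gamma$ and using Lemma 6(ii),

$$\dot{\mathbf V}=a_*\sqrt d\,\mathbf e-\omega\mathbf A\mathbf V+O\Big(\log d+(|a|+|b|)\sqrt d+\frac{\omega(1+\|\mathbf V\|)^2}d\Big). \tag{12}$$

Follow the path while $1/2\le v\le1+\log d$, $\|\mathbf V_\perp\|\le1/4$ and $\tau\le\tau_2+d^{-1/4}$. Since $\dot a,\dot b=O(1)$, we have $a,b=O(d^{-1/4})$. The error in (12) is thus $O(d^{-1/4}(\sqrt d+\omega))$. The matrix $\mathbf A$ is positive definite and preserves $\mathbf e^\perp$, so

$$\dot v\le-c(\sqrt d+\omega),\qquad\frac{\mathrm d}{\mathrm d\tau}\|\mathbf V_\perp\|\le Cd^{-1/4}|\dot v|.$$

Hence $v$ reaches $1/2$ within time $O(d^{-1/2}\log d)$, while $\|\mathbf V_\perp\|$ stays $O(d^{-1/4}\log d)$. The other conditions cannot fail first. This phase ends with $\|\mathbf V\|<1$.

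*Phase 3: convergence.* While $\|\mathbf V\|\le1$, we have $\omega\ge cd^3$. Then (12) gives

$$\frac{\mathrm d}{\mathrm d\tau}\|\mathbf V\|\le-\omega\,(c\|\mathbf V\|-C/d).$$

So $\|\mathbf V\|$ falls to $O(1/d)$ within one unit of time and remains there. $\square$

The last lemma uses the moving-average analysis of stochastic compositional optimization (Wang et al., 2017). We analyze a modified algorithm that clips the arguments $a,b$ of $\nabla\phi$ to $[-1,1]$, and we clip them in $G$ as well. We will show that the clipping never acts.

Below, $\Lambda$ denotes polynomials in $d$ of absolute degree that do not depend on $\mu$. Write $\|\cdot\|_{L^2}$ for the root mean square.

**Lemma 8.** *Let $\hat{\mathbf w}_t=\bar{\mathbf w}_0-\eta_1p(1-p)\sum_{j<t}G(\bar{\mathbf w}_j)$. Then*

$$\mathbb E\max_{t\le T}\|\bar{\mathbf w}_t-\hat{\mathbf w}_t\|+\mathbb E\|\bar{\mathbf u}_T-h(\bar{\mathbf w}_{T-1})\|\le\Lambda\sqrt\mu.$$

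*Proof.* The score (3) and its first three derivatives in $\mathbf w$ are bounded by $\Lambda(1+\|\mathbf x\|+\|\mathbf x'\|)^3$. Hence the sampled maps $h-\mathrm{id}$, $\nabla h$ and $\nabla\phi$ are uniformly bounded and Lipschitz, with random constants whose fixed moments are at most $\Lambda$. In particular, $G$ is $\Lambda$-bounded and $\Lambda$-Lipschitz, $\mathbb E\|\mathcal O_t\|^4\le\Lambda$, and $\|\bar{\mathbf w}_{t+1}-\bar{\mathbf w}_t\|_{L^2}\le\Lambda\mu^2$.

*Inner variable.* The error $\mathbf r_t=\bar{\mathbf u}_{t+1}-h(\bar{\mathbf w}_t)$ satisfies

$$\mathbf r_t=(1-\mu)\big[\mathbf r_{t-1}+h(\bar{\mathbf w}_{t-1})-h(\bar{\mathbf w}_t)\big]+\mu\big[h(\bar{\mathbf w}_t;\mathcal S_1)-h(\bar{\mathbf w}_t)\big].$$

The last brackets are martingale differences. Unrolling gives

$$\|\mathbf r_t\|_{L^2}\le\Lambda\big[(1-\mu)^t+\sqrt\mu\big]. \tag{13}$$

This bounds the second term in the lemma.

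*Dual variable.* Let $\mu'=2p(1-p)\mu$. Step 6 reads $\theta_{t+1}=\Pi_\Omega[(1-\mu')\theta_t+\mu'\hat\theta_t(\bar{\mathbf u}_{t+1})]$. Here $\hat\theta_t$ is the batch average of $1+f\,\mathbb I_{y=-1}/(1-p)-f\,\mathbb I_{y=1}/p$, which is unbiased for $\theta^*$ at any fixed point.

Let $\theta'_t$ follow the same recursion from $\theta'_0=0$, with $h(\bar{\mathbf w}_t)$ in place of $\bar{\mathbf u}_{t+1}$. Let $\theta^*_t=\theta^*(h(\bar{\mathbf w}_t))$. All three sequences lie in $[0,2]$, and projection is nonexpansive. Therefore

$$\mathbb E(\theta'_{t+1}-\theta^*_{t+1})^2\le(1-\mu')\mathbb E(\theta'_t-\theta^*_t)^2+\Lambda\mu^2+4\,\mathbb E|\theta^*_{t+1}-\theta^*_t|,$$
$$\mathbb E|\theta_{t+1}-\theta'_{t+1}|\le(1-\mu')\mathbb E|\theta_t-\theta'_t|+\mu'\Lambda\|\mathbf r_t\|_{L^2}.$$

The last term of the first line is at most $\Lambda\mu^2$. Unrolling both recursions and using (13) and $T\ge\mu^{-2}$, we get

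$$\frac1T\sum_{t<T}\big(\|\mathbf r_t\|_{L^2}+\mathbb E|\theta_t-\theta_t^*|\big)\le\Lambda\sqrt\mu. \tag{14}$$

*Primal variable.* Let $\mathcal O'_t$ be $\mathcal O_t$ with $(\bar{\mathbf u}_{t+1},\theta_t)$ replaced by $(h(\bar{\mathbf w}_t),\theta^*_t)$. Since $\mathcal S_1$ and $\mathcal S_2$ are independent, its mean given the past is $p(1-p)G(\bar{\mathbf w}_t)$. Summing step 5 gives

$$\bar{\mathbf w}_t-\hat{\mathbf w}_t=\eta_1\frac{1-\beta_1}{\beta_1}\mathbf z_t-\eta_1\sum_{j<t}(\mathcal O_j-\mathcal O'_j)-\eta_1\sum_{j<t}\big(\mathcal O'_j-p(1-p)G(\bar{\mathbf w}_j)\big).$$

We bound the expected maximum over $t\le T$ of each term.

- The first is at most $\mu\,\mathbb E\max_t\|\mathcal O_t\|\le\mu(T\Lambda)^{1/4}\le\Lambda\sqrt\mu$.
- The second is at most $\eta_1T\Lambda\sqrt\mu\le\Lambda\sqrt\mu$, by Cauchy–Schwarz and (14).
- The third is at most $\eta_1\sqrt T\Lambda\le\Lambda\mu$, by Doob's inequality. $\square$

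*Proof of Theorem 3.* By Markov's inequality, both errors in Lemma 8 are at most $\mu^{1/4}$ with probability at least $1-\Lambda\mu^{1/4}$. Work on this event.

Interpolate the points $\hat{\mathbf w}_t$ linearly, placing $\hat{\mathbf w}_t$ at time $t\eta_1p(1-p)$. The resulting path has duration at least $d/2$, and its velocity differs from $-G$ by at most $\Lambda\mu^{1/4}$. Choose $k_0$ so that $\Lambda\mu^{1/4}\le\sigma_0/d^2$ for all the polynomials $\Lambda$ used here. The failure probability is then below $1/d$, and Lemma 7 applies.

It follows that $|a_t|,|b_t|\le1/2$ for all $t$. The corresponding coordinates of $\bar{\mathbf u}_t$ are convex combinations of these values. So the clipping never acts, and the modified algorithm coincides with Algorithm 1. Furthermore, $\mathbf u_T$ is within $d^{-4}$ of the adapted filter at the end of the path. Thus $\mathbf u=\mathbf u_T$ satisfies $\|\mathbf V\|\le C/d$ and $\|\mathbf u\|\le2/d$.

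For an independent positive and negative example,

$$\frac{f(\mathbf u;X_+)}\kappa\ge1-\tfrac12(\mathbf u^\top\mathbf x_+)^2-\tfrac12(\mathbf V^\top\mathbf x_+)^2,\qquad\frac{f(\mathbf u;X_-)}\kappa\le|\cos U|+\tfrac12(\mathbf u^\top\mathbf x'_-)^2,$$

where $U$ is uniform and independent of all patches. Let $\Xi$ be the sum of the three quadratic terms, so $\mathbb E\Xi=O(d^{-2})$. A tie or a ranking error requires $1-|\cos U|\le\Xi$. This has probability at most $C\,\mathbb E\sqrt\Xi=O(1/d)$. $\square$

*Proof of Theorem 1.* Choose $\delta$ by Lemma 5 and take the initialization radius $\sigma_0$. A uniformly random direction satisfies $|\mathbf e^\top\mathbf w_0|\ge d^{-3/4}\|\mathbf w_0\|$ with probability $1-O(d^{-1/4})$. In that case Theorem 3 applies to one of $\pm\mathbf w_0$, which proves Part 1. Part 2 is Theorem 2. $\square$
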